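\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[boxed,noend,noline]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Tight Bounds for Parallel Gradient Methods\\ on Sparse and Nonnegative Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large data sets are often sparse or nonnegative, and one would like gradient
methods to benefit from this. Luo, Haffner and Paiement showed that normalized
data satisfy $\rho\le\bar\kappa\le\kappa$, where $\rho$ is the spectral radius
of the Gram matrix, $\kappa$ is the row sparsity and $\bar\kappa$ is a weighted
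average sparsity. A step size based on sparsity therefore cannot improve FISTA's
error bound $O(\rho R^2/T^2)$ for a minimizer of norm $R$. We determine how much
an arbitrary gradient method can gain. For Lasso with $p$ gradient evaluations
per round, the optimal number of rounds is, up to logarithmic factors,
\[
1+\min\Big\{\big(\rho R^2/\epsilon\big)^{1/2},\
\big(\bar\kappa R^2/(p\epsilon)\big)^{1/3},\ \kappa/p\Big\}.
\]
For nonnegative data, sparse or not, the optimal error after $T$ rounds is
$\tilde\Theta(\rho R^2/(pT^3))$. The lower bounds hold for all randomized
methods and lose no logarithmic factors. Our bounds count gradient evaluations,
not arithmetic operations.
\end{abstract}

\section{Introduction}
Lasso and many other linear models are trained by solving
\[
\min_{w\in\R^d}F(w)=f(w)+\lambda\|w\|_1,\qquad
f(w)=\sum_{i=1}^n\ell(x_i^Tw,y_i),
\]
with a convex loss $\ell$ that is $1$-smooth in its first argument. Lasso is the
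case $\ell(\hat y,y)=\frac12(\hat y-y)^2$. Let $X$ be the matrix with rows
$x_i^T$. We assume that it is \emph{normalized}, meaning that its columns have
unit Euclidean norm. Write $\kappa_i$ for the number of nonzeros of $x_i$, and let
\[
\rho=\|X^TX\|,\qquad \bar\kappa=\max_j\sum_i\kappa_iX_{ij}^2,\qquad
\kappa=\max_i\kappa_i .
\]

If a minimizer has norm at most $R$, FISTA \cite{BT} has error
$O(\rho R^2/T^2)$ after $T$ gradients. BOOM \cite{BOOM} chooses its step size
from the sparsity of the data and has error $O(\kappa R^2/T^2)$. Luo, Haffner and
Paiement \cite{LHP} introduced $\bar\kappa$, improved the second bound to
$O(\bar\kappa R^2/T^2)$, and proved that $\rho\le\bar\kappa\le\kappa$. In their
analysis, sparsity is useful only as a cheap substitute for $\rho$. It plays a
similar role in parallel coordinate descent \cite{FR}. This leaves open whether
some other gradient method can use $\bar\kappa$ to beat FISTA, and by how much.

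Known lower bounds do not answer this question. Nesterov's tridiagonal quadratic
\cite{Nes} has $\kappa=2$, but its hardness is proved for methods that stay in
the span of their gradients. The bounds for general deterministic methods
\cite{NY} and for randomized ones \cite{BHSW,DEM,Sha} use dense rotations or dense
random matrices, and do not give a trade-off with the sparsity of the examples.

Several kinds of structure are known to help. The trace of $X^TX$ is $d$, so the
classical analysis of outlying eigenvalues \cite{AL} gives conjugate gradients
the error bound $O(dR^2/T^3)$ when $\lambda=0$. A sparse Hessian can be recovered
from few products with it \cite{CPR}, but $X^TX$ may be dense even when
$\kappa=2$. Numerical sparsity of the rows reduces running time when the data
can be read directly \cite{GS}. The closest work to ours is that of Jambulapati
et al.\ \cite{JLMSST}. Given a list of positive semidefinite matrices whose cone
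contains a good preconditioner, they find one from a number of matrix-vector
products that is polylogarithmic in the length of the list. This covers graph
Laplacians, for which $\kappa=2$. Applied to a net of sparse vectors, it suggests
a bound polynomial in $\kappa\log d$. However, $\kappa$ can be as large as $d$
while $\bar\kappa$ is constant.

In this work we settle the question for Lasso up to logarithmic factors, for
every number $p$ of gradients evaluated in parallel. We first give a method with
error $\tilde O(\bar\kappa R^2/(pT^3))$ after $T$ rounds. Thus $\bar\kappa$ takes
the place of the dimension in the conjugate gradient bound. In fact $\bar\kappa$
can be replaced by the spectral radius of $|X|^T|X|$, where absolute values are
taken entrywise. This quantity equals $\rho$ for nonnegative data, so for all
such data the method improves FISTA's bound by a factor of about $pT$.

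We then prove matching lower bounds for all randomized methods and all
combinations of the parameters. To our knowledge, the rates in terms of
$\bar\kappa$ and for nonnegative data, the linear dependence on $\kappa$, and the
matching trade-off are new. We finally show that the gain does not extend to all
smooth losses, at least for methods whose queries are bounded.

\section{Square Loss: Improving FISTA}\label{sec:upper}
A \emph{parallel gradient method} works in rounds. In each round it chooses at
most $p$ points, as a measurable function of its random seed and the earlier
answers, and receives $f$ and $\nabla f$ at these points. It has no other access
to the data, and computation between rounds is free. It knows $d,\lambda,R,\epsilon$
and the class of possible instances. It \emph{solves} the class if, on every
instance with a minimizer $w^*$ of norm at most $R$, its output $\hat w$ has error
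$F(\hat w)-F(w^*)\le\epsilon$ with probability at least $2/3$. We put
$\mu=\epsilon/R^2$ and $A=X^TX$. For the square loss,
$Av=\nabla f(v)-\nabla f(0)$, so gradients give products with $A$.

From now on $\rho(X),\bar\kappa(X),\kappa(X)$ denote the quantities defined above,
and the bare letters denote known upper bounds on them. We need two more
quantities,
\[
\hat\rho(X)=\big\|\,|X^TX|\,\big\|,\qquad \bar\rho(X)=\big\|\,|X|^T|X|\,\big\|,
\]
where $\|\cdot\|$ is the spectral norm.

\begin{lemma}\label{lem:chain}
Normalized data satisfy
$\rho(X)\le\hat\rho(X)\le\bar\rho(X)\le\bar\kappa(X)\le\kappa(X)$.
The first three quantities are equal if $X$ is nonnegative.
\end{lemma}
\begin{proof}
If $|M|\le N$ entrywise then $\|M\|\le\|N\|$, which gives the first two
inequalities. The other two are \cite[Lemma 1]{LHP} applied to $|X|$: by
Cauchy--Schwarz and normalization,
$\||X|z\|^2\le\sum_i\kappa_i\sum_jX_{ij}^2z_j^2\le\bar\kappa(X)\|z\|^2
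\le\kappa(X)\|z\|^2$. The last claim is immediate.
\end{proof}

Let $\LL$ be the class of normalized Lasso instances in dimension $d$ with
$\rho(X)\le\rho$, $\hat\rho(X)\le\hat\rho$, $\bar\rho(X)\le\bar\rho$ and
$\kappa(X)\le\kappa$. By Lemma~\ref{lem:chain} we may assume
$1\le\rho\le\hat\rho\le\bar\rho\le\kappa\le d$. The complexity of $\LL$ will turn
out to be
\begin{equation}\label{eq:Tstar}
T^*=\min\left\{\Big(\frac{\rho}{\mu}\Big)^{1/2},\
\Big(\frac{\hat\rho}{\sqrt p\,\mu}\Big)^{2/5},\
\Big(\frac{\bar\rho}{p\mu}\Big)^{1/3},\ \frac{\kappa}{p}\right\}.
\end{equation}

Our method learns a matrix $B$ within a constant factor of $A+\delta I$, and then
runs FISTA in the norm defined by $B$. Algorithm~\ref{alg:refine} is one stage of
the learning phase, and each stage halves $\delta$. The algorithm applies the
block power method to the error of its current model of $A$. It then picks a
matrix of the right kind that agrees with $A$ on the resulting block, and adds it
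to the model. The combination of a matrix potential, a random sketch and a
decreasing regularizer follows \cite{JLMSST}. The fitting step and the bounds on
the block size $m$ are what give the rates in \eqref{eq:Tstar}.

\begin{figure}[t]
\begin{algorithm}[H]
\caption{Refining a Preconditioner}\label{alg:refine}
\SetKwInOut{Input}{Input}
\Input{matrix $B\succ0$, level $\delta>0$, failure parameter $\zeta\in(0,1)$.}
Choose a set $\K$ of $d\times d$ matrices and an integer $s$
($Y$ may have any number of rows):
\begin{itemize}[leftmargin=20pt,itemsep=0pt]
\item Option 1: $\K=\{Y^TY:\text{each row of $Y$ has at most $\kappa$ nonzeros}\}$,
 $s=\lceil\kappa\rceil$.
\item Option 2: $\K=\{Y^TY:\||Y|\|^2\le\bar\rho\}$, $s=\lceil\bar\rho/\delta\rceil$.
\item Option 3: $\K=\{M\succeq0:\||M|\|\le\hat\rho\}$,
 $s=\lceil(\hat\rho/\delta)^2\rceil$.
\end{itemize}
Set $m=\lceil C_0s\log(2d/\zeta)\rceil$, $h=\lceil\log_2(2d)\rceil$ and $K=1024h$.\\
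\For{$t=0,\dots,K-1$}{
Define $E_t=B^{-1/2}(M_1+\dots+M_t-tA)B^{-1/2}$ (it is never formed).\\
Draw a fresh $G\in\R^{d\times m}$ with independent $N(0,1/m)$ entries.\\
Compute $V=B^{-1/2}E_t^{h-1}G$ and $AV$, using $h$ batches of $m$ products with $A$.\\
Choose $M_{t+1}\in\K$ with $M_{t+1}\preceq B$ and $M_{t+1}V=AV$.
}
Return $B'=\frac1K(M_1+\dots+M_K)+\delta I+\frac18B$.
\end{algorithm}
\end{figure}

In each option $A\in\K$, so the fitting step is feasible whenever $A\preceq B$.
Any measurable choice of $M_{t+1}$ will do. If the step is infeasible, the method
stops and outputs $0$. Since $M_{t+1}$ depends on $G$, we need the sketch to be
accurate on all of $\K$ at once. The constant $C_0$ is the one in the next lemma.

\begin{lemma}\label{lem:sketch}
Let $\alpha=1/96$ and let $C_0$ be a large enough universal constant. In each
option, for every fixed $Q\in\R^{d\times d}$, with probability at least $1-\zeta$
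all $M\in\K$ satisfy
\[
\big|\tr(G^TQMQ^TG)-\tr(QMQ^T)\big|\le\alpha\tr\big(Q(M+\delta I)Q^T\big).
\]
\end{lemma}
\begin{proof}
We use the following bound \cite{DS}. For a standard Gaussian $a\times b$ matrix
with $a\ge b$,
\begin{equation}\label{eq:gauss}
\Pr\big[\text{all singular values are within }\sqrt b+u\text{ of }\sqrt a\,\big]
\ge1-2e^{-u^2/2}.
\end{equation}
Consequently, if $\eta\le1$ and $m\ge C\eta^{-2}(b+\log(1/\zeta'))$ for a universal
$C$, then with probability at least $1-\zeta'$ we have
$|z^T(GG^T-I)z'|\le\eta\|z\|\|z'\|$ for all $z,z'$ in a fixed subspace of
dimension $b$.

Let $\Delta=Q^T(GG^T-I)Q$, so that we must bound $|\tr(M\Delta)|$. Let $v_j$ be
the norm of column $j$ of $Q$, so that $\|v\|^2=\tr(QQ^T)$. In Options 1 and 2,
take $\eta=\alpha$ and a union bound over the at most $d^{2s}$ subspaces spanned
by at most $2s$ columns of $Q$. With probability at least $1-\zeta$,
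\begin{equation}\label{eq:rip}
|x'^T\Delta x''|\le\alpha\|Qx'\|\|Qx''\|
\quad\text{for all $s$-sparse }x',x''.
\end{equation}
Summing over the rows of $Y$ proves the lemma for Option 1.

For Option 2 we extend \eqref{eq:rip} to dense vectors by Maurey's sampling
argument, which is used in a similar way for restricted eigenvalues \cite{Oli}.
Fix $G$ satisfying \eqref{eq:rip}. Take any $x\in\R^d$ and let
$\omega=\sum_j|x_j|v_j$. We claim that
\begin{equation}\label{eq:maurey}
|x^T\Delta x|\le\alpha\big(\|Qx\|^2+\omega^2/s\big).
\end{equation}
If $\omega=0$ then $Qx=0$ and this is trivial. Otherwise let $\xi$ equal
$\omega\,\mathrm{sign}(x_j)e_j/v_j$ with probability $|x_j|v_j/\omega$. Then
$\E Q\xi=Qx$ and $\|Q\xi\|=\omega$. Let $x'$ and $x''$ be independent, each an
average of $s$ independent copies of $\xi$. They are $s$-sparse, and
\[
|x^T\Delta x|=|\E\,x'^T\Delta x''|\le\alpha\,(\E\|Qx'\|)^2
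\le\alpha\,\E\|Qx'\|^2\le\alpha\big(\|Qx\|^2+\omega^2/s\big).
\]
Now sum \eqref{eq:maurey} over the rows of $Y$. The terms $\|Qx\|^2$ add up to
$\tr(QMQ^T)$, and the terms $\omega^2/s$ add up to
$\||Y|v\|^2/s\le\bar\rho\|v\|^2/s\le\delta\|v\|^2$.

For Option 3, take $\eta=\alpha/\sqrt s\le\alpha\delta/\hat\rho$ and a union bound
over pairs of columns. Then $|\Delta_{jl}|\le\eta v_jv_l$ for all $j,l$, and hence
$|\tr(M\Delta)|\le\eta\,v^T|M|v\le\alpha\delta\|v\|^2$.
\end{proof}

\begin{lemma}\label{lem:refine}
If $A+\delta I\preceq B\preceq4(A+\delta I)$, then with probability at least
$1-2K\zeta$ Algorithm~\ref{alg:refine} returns $B'$ with
$A+\delta I\preceq B'\preceq2(A+\delta I)$.
\end{lemma}
\begin{proof}
Let $q=2h$, so that $d^{2/q}\le2$. Write $\|E\|_q=(\tr E^q)^{1/q}$ for symmetric
$E$, and put $a_t=\|E_t\|_q$. We show that, conditionally on the past, with
probability at least $1-2\zeta$,
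\begin{equation}\label{eq:rec}
a_{t+1}^2\le(a_t+1/16)^2+2q .
\end{equation}
Let $D=E_{t+1}-E_t=B^{-1/2}(M_{t+1}-A)B^{-1/2}$. Both $M_{t+1}$ and $A$ lie between
$0$ and $B$, so $\|D\|\le1$ and $\|D\|_q^2\le2$. This proves \eqref{eq:rec} if
$a_t=0$. Otherwise put $N=E_t/a_t$. The function $\|\cdot\|_q^2$ is
$2(q-1)$-smooth with respect to $\|\cdot\|_q$ \cite{BCL}, which gives
\begin{equation}\label{eq:smooth}
a_{t+1}^2\le a_t^2+2a_t\tr(N^{q-1}D)+(q-1)\|D\|_q^2 .
\end{equation}

To bound the middle term, let $Q_\pm=N^{h-1}(I\pm N)$. These matrices are
symmetric and do not depend on the current $G$. Since $\tr N^q=1$, H\"older's
inequality gives $\tr N^{q-2}\le d^{2/q}\le2$. Therefore
\[
Q_+^2-Q_-^2=4N^{q-1},\qquad \tr Q_+^2+\tr Q_-^2=2\tr N^{q-2}+2\tr N^q\le6 .
\]
The fitting condition $M_{t+1}V=AV$ says that $DN^{h-1}G=0$, so
\[
\tr(G^TQ_+DQ_+G)-\tr(G^TQ_-DQ_-G)=4\tr(G^TN^hDN^{h-1}G)=0 .
\]
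Apply Lemma~\ref{lem:sketch} to the two matrices $Q=Q_\pm B^{-1/2}$, and use its
conclusion for $M=M_{t+1}$ and for $M=A$. In both cases $M+\delta I\preceq2B$.
With probability at least $1-2\zeta$ we obtain
\[
\big|\tr(G^TQ_\pm DQ_\pm G)-\tr(Q_\pm^2D)\big|\le4\alpha\tr Q_\pm^2 .
\]
The last three displays give $|\tr(N^{q-1}D)|\le6\alpha=1/16$. Together with
\eqref{eq:smooth}, this proves \eqref{eq:rec}.

If \eqref{eq:rec} holds at every step, induction from $a_0=0$ gives
$a_t\le t/16+\sqrt{2qt}$. Since $K=512q$, we get $\|E_K\|/K\le a_K/K\le1/8$, that is,
$-\frac18B\preceq\frac1K\sum_tM_t-A\preceq\frac18B$. Hence
$A+\delta I\preceq B'\preceq A+\delta I+\frac14B\preceq2(A+\delta I)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Lambda=\log(3d+d/\mu)$. For every $\lambda\ge0$ and $p\ge1$, there is a
parallel gradient method that solves $\LL$ in $O\big(\Lambda^4(1+T^*)\big)$ rounds.
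\end{theorem}
\begin{proof}
Optimality of $w^*$ along the ray through it gives
$\nabla f(w^*)^Tw^*+\lambda\|w^*\|_1=0$, and therefore
$F(0)-F(w^*)=\frac12w^{*T}Aw^*\le\rho R^2/2$. If $\mu\ge\rho$ we can output $0$.
Otherwise set $\delta=\mu\max\{1,(T^*)^2\}\in[\mu,\rho]$ and
$J=\lceil\log_2(\rho/\delta)\rceil=O(\Lambda)$.

Start from $B_0=2\rho I$, which lies between $A+\rho I$ and $2(A+\rho I)$. For
$i=1,\dots,J$, obtain $B_i$ from $B_{i-1}$ by Algorithm~\ref{alg:refine} at level
$\max\{2^{-i}\rho,\delta\}$, with $\zeta=1/(6JK)$. Consecutive levels differ by a
factor of at most two, so Lemma~\ref{lem:refine} applies inductively. With
probability at least $2/3$, the matrix $B=B_J$ satisfies
$A+\delta I\preceq B\preceq2(A+\delta I)$.

This takes at most $1+JKh\lceil m/p\rceil=O(\Lambda^4(1+s/p))$ rounds, where $m$
and $s$ are the values at the last level. If the first term of \eqref{eq:Tstar}
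attains the minimum, then $\delta=\rho$ and there are no stages. If the second,
third or fourth term does, we use Option 3, 2 or 1 respectively. Since
$\delta\ge\mu(T^*)^2$, in these three cases we have
\[
\frac{\hat\rho^2}{p\delta^2}\le\frac{\hat\rho^2}{p\mu^2(T^*)^4}=T^*,\qquad
\frac{\bar\rho}{p\delta}\le\frac{\bar\rho}{p\mu(T^*)^2}=T^*,\qquad
\frac\kappa p=T^* .
\]
So $s/p\le1+T^*$ in each case.

It remains to minimize $F_\mu(w)=F(w)+\frac\mu2\|w\|^2$. Its smooth part has Hessian
$A+\mu I$, and $\frac{\mu}{2\delta}B\preceq A+\mu I\preceq B$. In the inner product
defined by $B$, this part is $1$-smooth and $\frac{\mu}{2\delta}$-strongly convex.
The strongly convex version of FISTA in this inner product, started at $0$, uses
one gradient per step and satisfies \cite[Theorem 10.42]{Beck}
\[
F_\mu(w_t)-\min F_\mu\le2\Big(1-\sqrt{\mu/(2\delta)}\Big)^t\big(F_\mu(0)-\min F_\mu\big).
\]
Its proximal steps involve only the known matrix $B$ and need no queries. The
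initial gap is at most $F(0)-F(w^*)\le\rho R^2/2$. So after
$O(\Lambda\sqrt{\delta/\mu})=O(\Lambda(1+T^*))$ steps,
\[
F(w_t)\le F_\mu(w_t)\le F_\mu(w^*)+\epsilon/2\le F(w^*)+\epsilon. \qedhere
\]
\end{proof}

To read this result in the parameters of \cite{LHP}, take
$\hat\rho=\bar\rho=\bar\kappa$. The second term of \eqref{eq:Tstar} is then at
least the third whenever the third is at least one, and we get the formula in the
abstract. There are three regimes, up to logarithmic factors. While the total
number of gradients $pT$ is below $\bar\kappa/\rho$, the error is FISTA's
$\rho R^2/T^2$. After that it is $\bar\kappa R^2/(pT^3)$. Once $pT$ exceeds $\kappa$,
the number of rounds depends only polylogarithmically on the accuracy. For
nonnegative data we may take $\bar\rho=\rho$, and the first regime disappears.

We can also compare with coordinate methods by counting each gradient as $d$
partial derivatives. The accelerated Shotgun bound of \cite[Theorem 2]{LHP}
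requires order $d/\sqrt\mu$ of them at best. Theorem~\ref{thm:upper} with $p=1$
requires $\tilde O(d(\bar\kappa/\mu)^{1/3})$ for $\mu\le1$, which is smaller once
$1/\mu$ exceeds $\bar\kappa^2$ by a polylogarithmic factor.

\medskip\noindent\textbf{Computational Cost.}
Theorem~\ref{thm:upper} is a statement about the information in gradients. The
method stores $d\times d$ matrices, and we know no polynomial-time implementation
of the fitting step in Option 2, or in Option 1 when $\kappa$ grows. In Option 3
this step is a semidefinite feasibility problem with $O(d^2)$ variables, because
$\||M|\|\le\hat\rho$ holds exactly when some symmetric $N$ satisfies $-N\le M\le N$
entrywise and $N\preceq\hat\rho I$. The error $\tilde O(\hat\rho R^2/(\sqrt p\,T^{5/2}))$,
which already beats FISTA's rate on nonnegative data, thus needs only linear
algebra and convex programs of polynomial size. We leave open whether the exponent
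$3$ can be reached in polynomial time, and whether the factors of $\log d$ are needed.

\section{Lower Bounds: Limits of Sparsity}\label{sec:lower}
We now show that no term of \eqref{eq:Tstar} can be improved. The plan is to
embed a dense hard quadratic into normalized data. Its dimension becomes the
sparsity of the data, so we need a quadratic that resists $T$ rounds of $p$
queries in dimension only $O(pT)$. The construction in \cite[Lemma A.9]{NDDG} has
dimension $O(pT^2)$, and the bound of \cite{BHSW} for linear systems treats
sequential queries and loses logarithmic factors. We use the idea from \cite{BHSW}
that the unexplored part of a Wishart matrix is again Wishart (see \cite{Wu} for a
rectangular version), and we bound the progress of each round directly.

Let $\W(\nu,k)$ be the law of $Z^TZ$ for a standard Gaussian $\nu\times k$ matrix $Z$.
We need the following classical facts about $S\sim\W(\nu,k)$ with $\nu\ge k+4$
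\cite{Mui,vR}.
\begin{enumerate}[label=(W\arabic*),itemsep=1pt]
\item The law of $S$ is invariant under orthogonal conjugation,
$1/(S^{-1})_{11}\sim\chi^2_{\nu-k+1}$, and
\[
\E S^{-1}=\frac{I}{\nu-k-1},\qquad
\E S^{-2}=\frac{(\nu-1)\,I}{(\nu-k)(\nu-k-1)(\nu-k-3)} .
\]
\item Partition $S$ with a leading $b\times b$ block $S_{11}$, where $b<k$. Then
$S_{11}\sim\W(\nu,b)$, and given $S_{11}$ the rows of $S_{21}$ are independent
$N(0,S_{11})$. The Schur complement $S'=S_{22}-S_{21}S_{11}^{-1}S_{12}$ has law
$\W(\nu-b,k-b)$ and is independent of $(S_{11},S_{21})$.
\end{enumerate}

\begin{lemma}\label{lem:wishart}
Let $b,T\ge1$ be integers, $k=2048bT$, $W\sim\W(k+4b,k)$ and $v^*=W^{-1}e_1$.
Suppose a randomized algorithm makes $T$ rounds of at most $b$ products with $W$
and outputs $\hat v$. Then with probability at least $0.6$,
\[
\|W\|\le9k,\qquad \|v^*\|^2\le\frac{k}{b^3},\qquad
(\hat v-v^*)^TW(\hat v-v^*)\ge\frac1{100b}.
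\]
\end{lemma}
\begin{proof}
Conditioning on the seed, we may assume that the algorithm is deterministic.
We first consider a general $S\sim\W(\nu,k')$ with $\nu\ge k'+4$, a fixed vector
$z$, and a deterministic algorithm that makes $t$ rounds of at most $b$ products
with $S$, where $tb<k'$. Define its \emph{gain} $g\ge0$ as the maximum of
$2z^Tv-v^TSv$ over the span of its queries. We claim that
\begin{equation}\label{eq:gain}
\E g\le\frac{t\|z\|^2}{\nu-tb-1}.
\end{equation}
This is trivial for $t=0$. For $t\ge1$, enlarge the first batch so that it spans $b$
dimensions, which can only increase the gain. By rotation invariance we may take
this batch to be $e_1,\dots,e_b$. It reveals $S_{11}$ and $S_{21}$. Split
$z=(z_1,z_2)$ and $v=(v_1,v_2)$ accordingly. Then
\[
\max_{v_1}\big(2z^Tv-v^TSv\big)=z_1^TS_{11}^{-1}z_1+2z'^Tv_2-v_2^TS'v_2,
\qquad z'=z_2-S_{21}S_{11}^{-1}z_1 .
\]
Given $S_{11}$ and $S_{21}$, any later product $Sv$ can be computed from $S'v_2$.
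The remaining rounds are therefore an algorithm for $S'$ and $z'$, and its gain
$g'$ satisfies $g=z_1^TS_{11}^{-1}z_1+g'$. By (W1) and (W2),
\[
\E\,z_1^TS_{11}^{-1}z_1=\frac{\|z_1\|^2}{\nu-b-1},\qquad
\E\|z'\|^2=\|z_2\|^2+\frac{k'-b}{\nu-b-1}\|z_1\|^2\le\|z\|^2 .
\]
Since $S'$ is independent of the first answers, induction gives
$\E g'\le(t-1)\E\|z'\|^2/(\nu-tb-1)$. This proves \eqref{eq:gain}.

Now take $S=W$, $\nu=k+4b\le1.2k$ and $z=e_1$, and let the algorithm query $\hat v$
in one extra round. Each of the following events has probability at least $0.9$.
\begin{itemize}[itemsep=1pt]
\item $g\le1/(100b)$, by Markov's inequality and
$\E g\le2T/(k-2Tb)\le1/(1000b)$.
\item $e_1^TW^{-1}e_1\ge1/(50b)$, because its reciprocal has mean $4b+1\le5b$.
\item $\|v^*\|^2\le k/b^3$, because (W1) gives
$\E\|v^*\|^2\le1.2k/(4b\cdot3b\cdot b)$.
\item $\|W\|\le9k$, by \eqref{eq:gauss} with $u=0.9\sqrt k$.
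\end{itemize}
When all four hold,
$(\hat v-v^*)^TW(\hat v-v^*)\ge e_1^TW^{-1}e_1-g\ge1/(100b)$.
\end{proof}

The embedding needs some care, because normalizing the columns would reveal the
diagonal of $W$, and Lemma~\ref{lem:wishart} does not allow this information. We
instead replace each coordinate by a group of $r$ coordinates, and place $W$ along
one direction of the group and $-W$ along another. The two diagonals then cancel.
For even $r$, let $o=\one/\sqrt r\in\R^r$, and let $u\in\{\pm1/\sqrt r\}^r$ be
orthogonal to $o$. Put $c_1=1/(1800\cdot2048^2)$.

\begin{lemma}\label{lem:embed}
Let $T\ge1$, $k=4096pT$, $d\ge kr$ and $L>0$, and fix a $k\times k$ matrix $H$.
Suppose that for each $k\times k$ matrix $M$ with $0\preceq M\preceq I$ we are given
a matrix $X_M$ with
\begin{equation}\label{eq:form}
X_M^TX_M=LM\otimes uu^T+(H-LM)\otimes oo^T .
\end{equation}
For every $T$-round method there is a least squares instance with a minimizer of
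norm at most $R$ on which the error is at least $c_1LR^2/T^2$ with probability at
least $0.6$. Its data matrix is $\mathrm{diag}(X_M,I_{d-kr})$ for some $M$, with one
zero row appended.
\end{lemma}
\begin{proof}
The identity block gets zero labels. It adds a known nonnegative term in separate
variables, so we ignore it. Take $W$ and $v^*$ from Lemma~\ref{lem:wishart} with
$b=2p$, and set
\[
M=\frac{W}{9k},\qquad \theta^2=\frac{R^2b^3}{k},\qquad w^*=\theta\,v^*\otimes u .
\]
Call $W$ \emph{valid} if $\|W\|\le9k$ and $\|v^*\|^2\le k/b^3$. For valid $W$, give
the rows of $X_M$ the labels $X_Mw^*$. Then $w^*$ is a minimizer, $\|w^*\|\le R$ and
$\|X_Mw^*\|^2\le LR^2$. Choose the label of the zero row so that $f(0)=LR^2/2$.
By \eqref{eq:form},
\[
\nabla f(w)=X_M^TX_Mw-\frac{L\theta}{9k}\,e_1\otimes u,\qquad
f(w)=f(0)+\tfrac12w^T\big(\nabla f(w)+\nabla f(0)\big).
\]
So each query can be answered from the products of $W$ with the two vectors
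$(I\otimes u^T)w$ and $(I\otimes o^T)w$. We use the same formulas for invalid $W$,
letting the method act arbitrarily where it is undefined. This gives an algorithm
as in Lemma~\ref{lem:wishart}, with output $\hat v=(I\otimes u^T)\hat w/\theta$.

The two terms of \eqref{eq:form} act on orthogonal subspaces, so both are positive
semidefinite. Hence, with probability at least $0.6$ over $W$ and the seed, $W$ is
valid and
\[
f(\hat w)-f(w^*)\ge\frac{L\theta^2}{18k}(\hat v-v^*)^TW(\hat v-v^*)
\ge\frac{LR^2b^2}{1800k^2}=\frac{c_1LR^2}{T^2}.
\]
By averaging, this holds with probability at least $0.6$ for some fixed valid $W$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for all $p\ge1$
and $R,\epsilon>0$, with $\lambda=0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Let $3\le\rho\le\hat\rho\le\bar\rho\le\kappa\le d$. No method with
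$1\le T\le cT^*$ rounds solves $\LL$. This remains true if the data must also
satisfy $\bar\kappa(X)\le\bar\rho$.
\item Let $\rho\ge4$, $T_+=(\rho/(p\mu))^{1/3}$ and $d\ge p\rho T_+$. No method with
$1\le T\le cT_+$ rounds solves the class of least squares instances with
nonnegative normalized data and $\rho(X)\le\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts we apply Lemma~\ref{lem:embed} with $k=4096pT$. The identity block
and the zero row preserve all the required properties, so it suffices to check
them for $X_M$.

(a) Let $L=2\mu T^2/c_1$, so that the error in Lemma~\ref{lem:embed} is $2\epsilon$.
Let $r=2\lceil L/2\rceil\in[L,L+2]$ and
\[
X_M=\begin{pmatrix}
\sqrt L\;M^{1/2}\otimes u^T\\[2pt]
\sqrt L\;(I-M)^{1/2}\otimes o^T\\[2pt]
\sqrt{r-L}\;I\otimes o^T
\end{pmatrix}.
\]
Then \eqref{eq:form} holds with $H=rI$, which shows that $\rho(X_M)\le r$. The rows
of the first two blocks have at most $kr$ nonzeros, and together they contribute
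$L/r$ to the squared norm of each column. The rows of the third block have at most
$r$ nonzeros and contribute $(r-L)/r$. So $X_M$ is normalized and
$\bar\kappa(X_M)\le kL+r-L$. Next, write
\[
X_M^TX_M=rI\otimes oo^T+LM\otimes(uu^T-oo^T).
\]
The absolute row sums of $M$ are at most $\sqrt k$, and those of $oo^T$ and of
$uu^T-oo^T$ equal one. So $\hat\rho(X_M)\le r+L\sqrt k$. In summary,
\[
\rho(X_M)\le2+L,\quad \hat\rho(X_M)\le2+2L\sqrt k,\quad
\bar\kappa(X_M)\le2+kL,\quad \kappa(X_M)\le kr\le2k+kL .
\]
If $T\le cT^*$, the ratios $L/\rho$, $L\sqrt k/\hat\rho$, $kL/\bar\rho$ and $k/\kappa$
are at most universal multiples of $c^2$, $c^{5/2}$, $c^3$ and $c$ respectively.
Choose $c$ so that each is at most $1/6$. The four bounds are then at most $\rho$,
$\hat\rho$, $\bar\rho$ and $\kappa$, and in particular $kr\le d$. Finally
$\bar\rho(X_M)\le\bar\kappa(X_M)$ by Lemma~\ref{lem:chain}.

(b) Let $r=2\lfloor\rho/4\rfloor\in[\rho/4,\rho/2]$, $L=r/(2k)$ and $Y=M^{1/2}$. The
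columns of $Y$ have norm at most one, so all entries of $M+|Y|^T|Y|$ lie in $[0,2]$.
Therefore
\[
C=2\one\one^T+2(k-1)I-M-|Y|^T|Y|
\]
has off-diagonal entries in $[0,2]$ and diagonal entries at least $2(k-1)$. It is the
sum of $\sum_{j<l}C_{jl}(e_j+e_l)(e_j+e_l)^T$ and a nonnegative diagonal matrix, so
$C=Y_0^TY_0$ for a nonnegative $Y_0$. The matrix
\[
X_M=\sqrt L\begin{pmatrix}
(|Y|\otimes o^T+Y\otimes u^T)/\sqrt2\\[2pt]
(|Y|\otimes o^T-Y\otimes u^T)/\sqrt2\\[2pt]
Y_0\otimes o^T
\end{pmatrix}
\]
is nonnegative and satisfies \eqref{eq:form} with $H=L(2\one\one^T+2(k-1)I)$. Its
squared column norms equal $H_{jj}/r=2kL/r=1$, and $\rho(X_M)\le4kL=2r\le\rho$.
The error in Lemma~\ref{lem:embed} is at least
$c_1\rho R^2/(8kT^2)=c_1\rho R^2/(2^{15}pT^3)$. For small $c$ this exceeds $\epsilon$,
and also $kr\le2048p\rho T\le d$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the optimal number of
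rounds up to a factor $O(\Lambda^4)$ and an additive term of the same order. Each
of the three quantities in the inequality $\rho\le\bar\kappa\le\kappa$ of \cite{LHP}
governs one regime. Part (a) also shows that a bound on $\bar\kappa(X)$ gives the
same worst-case complexity, up to logarithms, as the same bound on the smaller
quantity $\bar\rho(X)$. Finally, the exponent $5/2$ of Option 3 is optimal when
only $\hat\rho(X)$ is bounded.

\medskip\noindent\textbf{Other Losses.}
The guarantees in \cite{LHP} hold for every smooth convex loss, whereas
Theorem~\ref{thm:upper} uses the square loss. Some restriction is needed for
methods with bounded queries. Our method is of this kind: it can compute $Av$ from
arbitrarily small queries, and the last display in the proof of
Theorem~\ref{thm:upper} shows that a successful run outputs a point of norm at most
$\sqrt2R$. The following example adapts the hidden chain with a flat region of
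Woodworth and Srebro \cite{WS}, with hidden coordinates in place of hidden directions.

\begin{theorem}\label{thm:general}
Let $\kappa\ge2$ be even, $p,T\ge1$ and $D\ge R$. There are a $1$-smooth convex loss
and a dimension $d=O(\kappa pT^5D^2/R^2)$ with the following property. Every
$T$-round method whose queries and output have norm at most $D$ has error at least
$\kappa R^2/(32(T+1)^2)$, with probability at least $1/2$, on some instance with
$\lambda=0$, nonnegative normalized data, $\kappa(X)\le\kappa$ and a minimizer of
norm $R$.
\end{theorem}
\begin{proof}
Let $r=\kappa/2$, $k=T+1$, $a=R/\sqrt k$, $\gamma=a/(4k)$ and
$N=\lceil128pk^4D^2/R^2\rceil$. Arrange $d=kNr$ coordinates in $k$ layers, each with
$N$ groups of size $r$. The \emph{value} of a group is the sum of its coordinates
divided by $\sqrt r$. Choose one hidden group in each layer, uniformly and
independently, and let $z_t$ be the value of the hidden group in layer $t$. Use the
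loss $\ell(\hat y,y)=\frac12(|\hat y-y|-\gamma\sqrt{r/2})_+^2$. Take one example with
prediction $\sqrt{r/2}\,z_1$ and label $\sqrt{r/2}\,a$, and for $t=2,\dots,k$ one with
prediction $\sqrt{r/2}\,(z_{t-1}+z_t)$ and label $0$. Their total loss is
\[
f_0(w)=\frac r4\Big[(|z_1-a|-\gamma)_+^2+\sum_{t=2}^k(|z_{t-1}+z_t|-\gamma)_+^2\Big].
\]
These rows have at most $2r$ nonzeros, each equal to $1/\sqrt2$, and each column
meets at most two of them. Bring all column norms up to one by adding rows with
label $0$ and a single positive entry of size at most $\gamma\sqrt{r/2}/D$. The added
losses and their gradients vanish on the ball of radius $D$. The minimum of $f$ is
therefore $0$, attained at a point of norm $R$ with $z_t=(-1)^{t-1}a$.

If $|z_k|\le\gamma/2$, the $k$ absolute values in $f_0$ sum to at least $a-\gamma/2$ by
the triangle inequality. Cauchy--Schwarz then gives
$f_0\ge\frac{r}{4k}(a-\gamma/2-k\gamma)^2\ge rR^2/(16k^2)$, which is the claimed error.

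Consider a modified run in which round $t$ is answered using only the first $t$
terms of $f_0$, and regard the output as a query in round $k$. The queries in round
$t$ are independent of the hidden groups in layers $t,\dots,k$. A query has at most
$4D^2/\gamma^2$ groups whose value exceeds $\gamma/2$ in magnitude. So, with probability
at least $1-4pkD^2/(\gamma^2N)\ge1/2$, every query in every round $t$ has
$|z_j|\le\gamma/2$ for all $j\ge t$. On this event the omitted terms and their gradients
vanish, the modified run equals the true run, and the output has $|z_k|\le\gamma/2$.
Averaging over the hidden groups gives a fixed instance.
\end{proof}

Since $\rho(X)\le\bar\kappa(X)\le\kappa(X)$, all three bounds of \cite[Theorem 1]{LHP}
are optimal up to constants for general losses and bounded queries, even on
nonnegative data. We do not know whether this remains true for unbounded queries.

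\end{document}
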